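# On the Hardness of Truthful Law Design for Three Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A law bans actions in order to prevent harmful outcomes, or at least to ensure that somebody is responsible for them. Shi and Naumov showed that the least restrictive law of either kind can be efficiently approximated within a factor equal to the number of agents. We ask whether such a guarantee survives when the cost of each ban is known only to the agent who bears it.

We prove that it does not. Unless NP = RP, no polynomial-time truthful mechanism approximates the cheapest harm-preventing law within any constant factor. This holds for three agents with disjoint action sets and additive costs, with unrestricted payments, and for randomised mechanisms that are truthful for every outcome of their coins. With two agents and disjoint action sets, the optimum can be found truthfully in polynomial time. For laws that only guarantee responsibility, the same jump occurs between three and four agents.

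## 1 Introduction

Three companies $a,b,c$ share a transformer. Company $a$ can run one of two furnaces, company $b$ can run a mill, and company $c$ can run a freezer. Each can also stay idle. The transformer burns out if all three work at once. To prevent this, a regulator can ban the freezer, the mill, or both furnaces. She would like to impose the cheapest ban, but only the companies know what their machines are worth. So she asks them and offers compensation.

Suppose that the mill is worth 10 and the freezer 100, and that the regulator uses the standard approximation algorithm for vertex cover (Bar-Yehuda and Even 1981). It visits the harmful outcomes in turn, subtracts the smallest remaining value from all three actions involved, and bans the actions that reach zero. If company $a$ values its furnaces at $(2,7)$, both are banned. If it values them at $(8,3)$, the first furnace and the mill are banned.

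How much extra should $a$ receive for losing its second furnace? If the amount is below 7, a company with values $(2,7)$ gains by reporting $(8,3)$. If it is above 3, a company with values $(8,3)$ gains by reporting $(2,7)$. No compensation rule makes this algorithm truthful.

The regulator could instead compute an exactly cheapest law, which the Vickrey–Clarke–Groves (VCG) payments make truthful (Groves 1973). For three agents, however, that computation is NP-hard. She can therefore have a good law efficiently, or a good law truthfully. This paper asks whether she can have both.

We work in the model of Shi and Naumov (2025). They call a law *useful* if obeying it excludes every prohibited outcome. They call it *gap-free* if, in every prohibited outcome, some agent either broke the law or had a lawful way to prevent the harm. They approximate minimum laws of both kinds within a factor equal to the number of agents, observe that their algorithms accept weighted actions, and leave incentives aside.

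**Contribution.** For games with disjoint action sets and additive costs, we determine the numbers of agents for which efficient truthful law design can achieve a constant ratio. The negative entries below assume NP ≠ RP.

| | 2 agents | 3 agents | 4 or more agents |
|---|---|---|---|
| Useful laws | optimal | no constant ratio | no constant ratio |
| Gap-free laws | optimal | optimal | no constant ratio |

The positive entries are direct applications of VCG. Our main result is the lower bound for useful laws and three agents. Without truthfulness, that problem is vertex cover in a tripartite hypergraph, which has a $3/2$-approximation (Lovász 1975). The lower bounds cover deterministic and universally truthful mechanisms. They do not cover mechanisms that are only truthful in expectation.

**Novelty.** Social laws go back to Shoham and Tennenholtz (1995), and their optimisation to Fitoussi and Tennenholtz (2000) and Ågotnes and Wooldridge (2010). Wu, Huang, and Wang (2026) give a truthful mechanism for social laws. Their agents have one private parameter each, and their mechanism solves an intractable problem exactly.

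In covering auctions, vertex cover has a truthful 2-approximation when each agent owns one vertex (Elkind, Goldberg, and Goldberg 2007). The closest setting to ours is that of Minooei and Swamy (2012), who let agents own several vertices of a graph and obtain the first nontrivial truthful approximations. Obstacles in cost minimisation are known for VCG-based and maximal-in-range mechanisms (Nisan and Ronen 2007; Dughmi and Roughgarden 2010). Our bound assumes no such form.

Lower bounds against arbitrary truthful mechanisms are known for public projects and combinatorial auctions (Papadimitriou, Schapira, and Singer 2008; Dobzinski 2011; Dobzinski and Vondrák 2012). They use rich valuations, such as submodular ones. Here costs are additive, the constraints are listed explicitly, and no agent owns two elements of one constraint. We know of no earlier separation of this kind under those restrictions.

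We borrow the direct study of one agent's menu from Dobzinski (2011), and the repeated use of a small gap from Dughmi and Vondrák (2011). One gadget hides a star in a complete bipartite graph, an idea that Immorlica, Mahdian, and Mirrokni (2008) used against cross-monotonic cost sharing. The new steps are a game that forces any truthful approximation to avoid certain needless bans, and a trading argument that extracts large independent sets from this property.

## 2 Formalisation

We write $[n]=\{1,\dots,n\}$ and $w(S)=\sum_{x\in S}w(x)$.

### 2.1 Games and Laws

The next two definitions follow Shi and Naumov (2025), restricted to disjoint action sets.

**Definition 1.** A *game* $(\mathcal A,\Delta,\mathbb P)$ consists of at least two agents $\mathcal A$, pairwise disjoint nonempty finite action sets $\Delta_a$, and an explicit list $\mathbb P\subseteq\prod_a\Delta_a$ of *prohibited* profiles. A *law* is a set $L$ of *banned* actions. All other actions are *lawful*.

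**Definition 2.** A law is *useful* if every prohibited profile contains a banned action. A lawful action is *safe* if every prohibited profile containing it contains a banned action. A law is *gap-free* if it is useful or some action is safe.

Shi and Naumov define gap-freeness through responsibility and prove it equivalent to this condition.

### 2.2 Mechanisms

A *cost profile* $w$ gives every action a nonnegative rational cost. Agent $a$ privately knows the costs on $\Delta_a$ and loses $w(L\cap\Delta_a)$ under law $L$. We write $\mathrm{OPT}(w)$ for the least cost of a law of the required kind.

**Definition 3.** A deterministic *mechanism* maps a game and reported costs $w$ to a law $L(w)$ of the required kind and a payment to each agent. It is *truthful* if an honest report always minimises an agent's loss minus her payment.

A randomised mechanism is *universally truthful* if every choice of its coins gives a truthful mechanism. It has *ratio* $\alpha$ if $\mathbb E[w(L(w))]\le\alpha\,\mathrm{OPT}(w)$ on every input.

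The next two lemmas are standard. They concern a deterministic truthful mechanism, an agent $a$, and fixed reports of the other agents. Their proofs are in Appendix A.

**Lemma 1.** *There is a family of subsets of $\Delta_a$, called the* menu*, and a payment $\pi(S)$ for each member $S$, such that $L(w)\cap\Delta_a$ always minimises $w(S)-\pi(S)$ over the menu.*

Call $x\in\Delta_a$ *settled* at $w$ if all minimisers agree on whether they contain $x$. To *erase* actions is to set their costs to zero.

**Lemma 2.** *If agent $a$ erases some of her banned actions, each of her previously settled actions keeps its status as banned or lawful. Moreover, when all other costs are fixed, at most one value of $w(x)$ leaves $x$ unsettled.*

Informally, the bans imposed on an agent cannot depend on what her banned actions were worth.

### 2.3 Two Known Results

**Theorem 1** (Alimonti and Kann 2000; Chlebík and Chlebíková 2006). *There is a constant $\gamma>0$ for which the following is NP-hard. Given a cubic graph on $s$ vertices and an integer $z$, distinguish independence number at least $z$ from independence number at most $z-\gamma s$.*

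**Theorem 2** (McDiarmid 1989). *Suppose that a function of $n$ independent variables changes by at most $c$ when one variable changes. Then it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(nc^2))$.*

## 3 Useful Law Design

With two agents, a cheapest useful law is a minimum-weight vertex cover of a bipartite graph. This gives the next theorem, proved in Appendix B.1.

**Theorem 3.** *For two agents, a deterministic polynomial-time truthful mechanism finds a cheapest useful law.*

Our main result is that nothing comparable exists for a third agent.

**Theorem 4.** *Let $n\ge3$ and $\alpha\ge1$ be constants. If useful laws in $n$-agent games have a polynomial-time universally truthful mechanism with ratio $\alpha$, then NP = RP.*

For the rest of this section, fix such a mechanism and a cubic graph $G$ with $s$ vertices and independence number $\iota$. We may assume that $\alpha$ and $1/\gamma$ are integers and that $s$ is large. We will use the mechanism to find an independent set larger than $\iota-\gamma s$. Only three agents, named $0,1,2$, play a role.

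### 3.1 A Game That Prevents Needless Bans

An approximation can afford to ban many cheap actions without reason. We first limit this freedom. Agents 1 and 2 will own weighted *items*, and the owner of an item is its *colour*. Agent 0 will own actions that can be lawful only if certain items are banned.

**Definition 4.** Fix a constant $b$. A *clause* $C$ has a *family*, a colour $c$, and a nonempty *block* $B(C)$ of items of colour $c$. There are two kinds.

1. A *choice clause* $(a\vee h)\wedge g$ has family 0 and block $\{h,g\}$. The item $a$ has the other colour.
2. A *block clause* is the conjunction of its block, which has at most $b$ items. It has family 1 or 2.

A set of items *satisfies* a clause in the Boolean sense. In particular, every set containing $B(C)$ satisfies $C$.

**Definition 5.** A *demand* $v$ gives each clause a nonnegative rational weight, with total $|v|$. A clause $C$ is *fresh* for $v$ if no positive-weight clause of the same family has a block meeting $B(C)$.

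**Lemma 3.** *Given the items and numbers $U,\zeta>0$, one can construct an $n$-agent game and sample a random* secret *in time polynomial in the description of the items, $U$, and $1/\zeta$. The secret determines:*

- *a cost profile $w^0$;*
- *a distinct action $t_C$ of agent 0 for each clause $C$;*
- *a distinct* representative *action for each item, costing between once and twice the item's weight.*

*Let $w^v$ add $v(C)$ to the cost of each $t_C$. Let $Y$ be the set of items whose representatives the mechanism bans at $w^v$. Then the following hold.*

1. *For every set $Y'$ of items,*
$$\mathrm{OPT}(w^v)\le 14+2\,\mathrm{weight}(Y')+v(\text{clauses not satisfied by }Y').$$
2. *For every fixed $v$ with $|v|+14\le U$, with probability at least $1-\zeta$ over the secret and the coins, the run at $w^v$ is* regular*. This means that:*
   - *$Y$ satisfies every clause $C$ whose action $t_C$ is lawful; and*
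   - *some colour $c$ is* exact*: $t_C$ is lawful for every fresh clause $C$ of colour $c$ with $B(C)\subseteq Y$.*

The proof is in Appendix B.2. Needless bans in both colours would let each of the three agents erase a different part of the secret. By Lemma 2, all three actions of one hidden prohibited profile would then remain lawful.

Let $\xi$ consist of the secret and the coins. Once $\xi$ is fixed, so is the menu of agent 0. Identify each clause $C$ with $t_C$, and put
$$p(S)=w^0(S)-\pi(S)-\min_{S'}\bigl(w^0(S')-\pi(S')\bigr),\qquad V(v)=\min_S\bigl(p(S)+v(S)\bigr),$$
where both minima range over that menu. The run at $w^v$ attains $V(v)$, and $0\le V(v)\le|v|$.

### 3.2 Schemes

We choose constants in the following order. First,
$$\beta=\frac{\gamma}{10^5\alpha},\qquad \varepsilon=\frac{\gamma\beta}{16}.$$
Next, let $\rho\ge2$ be a power of two with $\rho\ge12D/\varepsilon$, where $D=1340\,\alpha\log_2\rho$. Put
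$$d=\rho^3,\qquad J=\rho^9,\qquad \Lambda=\rho Jd^2,\qquad T=\lceil(8\Lambda+1)/\varepsilon\rceil+13.$$
Choose an integer $K\ge3$ with $2\Lambda(\ln K)/K\le\varepsilon$, and let $r_j=K^{2(J-j)}$ for $j\in[J]$. Finally, let $M$ be a sufficiently large integer constant. The following quantities grow with $s$:
$$m=Ms,\qquad E=Jd^2m,\qquad V_0=DE,\qquad k_{\max}=8V_0/\varepsilon,\qquad \ell=s^3.$$

Each colour has $s^{10}$ *light* items of weight $1/\ell$ and $s^{10}$ *heavy* items of weight $d/\ell$. A *cloud* is a list of $\ell$ independent uniform items from one of these four classes.

**Definition 6.** A *test* spreads a given weight over clauses according to one of two distributions.

1. A *choice test* on clouds $(a,h,g)$ picks a uniform position in $[\ell]$ and forms the choice clause of the three entries at that position.
2. A *block test* of family 1 or 2 draws prescribed numbers of independent uniform entries from prescribed clouds of one colour and forms their conjunction.

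A *scheme* $\Sigma$ is a collection of clouds and tests. Sampling its clouds and adding up its tests gives a demand $v$. We write $\bar V(\Sigma)=\mathbb E\,V(v)$, with $\xi$ fixed.

The *penalty* of a test at a menu set $S$ is the weight it puts on $S$. Thus $v(S)$ is the sum of all penalties. Our schemes are disjoint unions of the following modules.

**Definition 7.** In a module of colour $c$, the clouds $h_i$ are heavy and the clouds $g_i$ are light, all of colour $c$. The cloud $a$ is heavy and has the other colour.

1. A *star* has choice tests on $(a,h_i,g_i)$ for $i\in[d]$, each of weight $\rho$. Its *outer clouds* are $h_2,g_2,\dots,h_d,g_d$.
2. A *stub* has one choice test on $(a,h_1,g_1)$ of weight $\rho$. It also has a family-1 test of weight $\beta$ that draws one entry of $g_1$.
3. A *bank of level $j$* consists of outer clouds only. It has one family-1 test of weight $\Lambda$ that draws $r_j$ entries from each cloud.

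A *stock* $k$ specifies the number of modules of each type and colour. We identify it with the corresponding scheme and write $\sigma(k)$ for its total number of stubs. In each colour, the *initial stock* $k^0$ has $Jdm$ stars, $m$ banks of each level, and no stubs. A stock is *admissible* if it has at most twice the initial number of each type of star and bank, and at most $k_{\max}$ stubs of each colour.

Orient the edges of $G$ arbitrarily.

**Definition 8.** A *graph module* of colour $c$ has parameters $i<J$ and $R\ge0$. Put $r=r_i/K$. The module contains:

1. for each edge, a star and a family-2 *edge test* of weight $R$ that draws $r$ entries from each outer cloud of that star;
2. for each vertex, a family-2 *vertex test* of weight $\beta$. It draws one entry from $g_1$ of each outgoing edge, and $r$ entries from each outer cloud of each incoming edge.

After a run, let $y(\cdot)$ be the fraction of a cloud's entries that lie in $Y$. For a star or a bank, let $q$ be the product of $y(\cdot)$ over its outer clouds. In a graph module, call an edge $e$ *closed* if $q^r\ge1/K$, and write $y_e=y(g_1)$.

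Put $z_u=0$ if some edge entering $u$ is not closed. Otherwise, let $z_u$ be the least $y_e$ over edges leaving $u$, or 1 if there are none. The next lemma is proved in Appendix B.3.

**Lemma 4.** *From a run and a graph module, one can compute in polynomial time an independent set of $G$ of size at least $\sum_u z_u-\sum_{e\text{ closed}}y_e$.*

A run *succeeds* if one of its graph modules yields in this way an independent set larger than $\iota-\gamma s$.

### 3.3 Local Prices

The function $\bar V$ can be far from linear. We will find a stock near which it is almost bounded below by a linear function. As in smooth variational principles (Borwein and Preiss 1987), we do so by adding a quadratic term:
$$P(k)=64V_0\sum_{c=1,2}\Biggl[\Bigl(\frac{k_{\mathrm{star},c}}{Jdm}-1\Bigr)^2+\frac1J\sum_{j\in[J]}\Bigl(\frac{k_{j,c}}{m}-1\Bigr)^2\Biggr].$$
Here $k_{j,c}$ counts the banks of level $j$ and colour $c$.

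**Definition 9.** The *prices at* an admissible stock $k^*$ are
$$\lambda_{\mathrm{star},c}=-\frac{\partial P}{\partial k_{\mathrm{star},c}}(k^*),\qquad \lambda_{j,c}=-\frac{\partial P}{\partial k_{j,c}}(k^*),\qquad \lambda_{\mathrm{stub}}=\rho+\beta-\varepsilon.$$
A graph module of colour $c$ is *tuned* to $k^*$ if $R=\max\{0,\lambda_{i,c}+\rho-\lambda_{\mathrm{star},c}\}$. Its price is
$$\tfrac{3s}{2}(\lambda_{\mathrm{star},c}+R)+\beta(s-\iota).\tag{1}$$
The *net value* $\Phi(\Sigma)$ is $\bar V(\Sigma)$ minus the prices of all modules of $\Sigma$. A graph module counts as a single module.

Prices of stars and banks have absolute value at most $128Dd^2$. Hence $R\le\Lambda$, and the price (1) is at most $4\Lambda s$.

Let $\mathcal F$ contain every scheme that consists of an admissible stock and at most one graph module per colour, tuned to some admissible stock. Add two *calibration schemes*, both taken from $k_{\max}$ stubs of each colour. The first keeps only their choice tests, the second keeps only their block tests, and both multiply the weights by four.

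The family $\mathcal F$ has polynomial size and can be listed without knowing $\iota$. Each member has $O(s)$ clouds and total weight $O(s)$. We apply Lemma 3 with $b=6dr_1$, with $\zeta=1/(100s^2|\mathcal F|)$, and with $U$ large enough for all these schemes.

The next lemma is proved in Appendix B.4.

**Lemma 5.** *With probability at least $0.7$, the choice of $\xi$ is* good*, meaning that:*

1. *for each scheme in $\mathcal F$, a run is regular with probability at least $0.9$;*
2. *$\bar V(k^0)\le V_0$;*
3. *the means of $|v|-V(v)$ for the two calibration schemes add up to at most $2V_0$.*

From now on, fix a good $\xi$. We want to rearrange clouds after seeing a run, so we need concentration for all arrangements at once.

A *pool* contains, for each class, as many independent clouds as any scheme in $\mathcal F$ needs. A *placement* assigns the clouds of a scheme to distinct pool clouds of the right classes. A pool is *good* if no item occurs in it twice and $|V(v)-\bar V(\Sigma)|\le1$ for every placement of every $\Sigma\in\mathcal F$.

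**Lemma 6.** *A pool is good with probability $1-o(1)$. Suppose that a scheme $\Sigma\in\mathcal F$ with stock $k$ is placed in a good pool and run. Then the total penalty of its tests outside stubs is at most*
$$\bar V(\Sigma)-(\rho+\beta)\sigma(k)+V_0.$$

**Lemma 7.** *There is an admissible stock $k^*$ with the following properties, where prices are taken at $k^*$.*

1. *$\bar V(k^*)-\lambda_{\mathrm{stub}}\sigma(k^*)\le V_0$ and $\sigma(k^*)\le k_{\max}/4$.*
2. *Each colour $c$ has levels $i_c<j_c$ with $\lambda_{j_c,c}\ge\lambda_{i_c,c}-\varepsilon$. The numbers of its stars and of its banks of these two levels lie between $3/4$ and $5/4$ of their initial values.*
3. *Every admissible stock $k$ with $\|k-k^*\|_1\le5Ts$ satisfies $\Phi(k)\ge\Phi(k^*)-s$.*

These lemmas are proved in Appendices B.5 and B.6. We keep this $k^*$ and its prices.

### 3.4 Trading Against the Mechanism

Someone who knows a maximum independent set can assemble a graph module from stock at about the price (1). If the mechanism answers with a much smaller independent set, its answer can be taken apart for more than that price. Repeating the trade would push the net value below the bound in Lemma 7.

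Call a scheme in $\mathcal F$ *near* if it meets three conditions:

- Its stock differs from $k^*$ by at most $5Ts$ modules, all of them stubs or of the types in item 2 of Lemma 7.
- Its graph module of colour $c$, if present, has parameter $i_c$ and is tuned to $k^*$.
- Its net value is at most $\Phi(k^*)+10\varepsilon s$.

The next lemma, proved in Appendix B.7, describes one trade.

**Lemma 8.** *Let $\Sigma$ be a near scheme whose run succeeds with probability below $1/2$. By adding and removing at most $5s$ stock modules of the permitted types, one can obtain a scheme $\Sigma'\in\mathcal F$ for which one of the following holds.*

1. *It has the same graph modules as $\Sigma$, and $\Phi(\Sigma')\le\Phi(\Sigma)-\varepsilon s$.*
2. *It also has a new graph module, with the permitted parameters, in a colour that had none, and $\Phi(\Sigma')\le\Phi(\Sigma)+5\varepsilon s$.*

**Proof of Theorem 4.** Suppose that every scheme in $\mathcal F$ succeeds with probability below $1/2$. Start from $k^*$ and apply Lemma 8 a total of $T$ times. Its second case occurs at most twice, so all the schemes obtained are near.

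Now delete the graph modules. This does not increase $\bar V$, so it increases $\Phi$ by at most $8\Lambda s$. The remaining stock $k$ satisfies $\|k-k^*\|_1\le5Ts$ and
$$\Phi(k)\le\Phi(k^*)-(T-2)\varepsilon s+10\varepsilon s+8\Lambda s<\Phi(k^*)-s.$$
This contradicts Lemma 7. Hence, for every good $\xi$, some scheme succeeds with probability at least $1/2$.

Our algorithm samples $\xi$ once. With that secret and those coins, it runs the mechanism on a random demand from each scheme in $\mathcal F$, and it returns the largest independent set given by Lemma 4. It takes polynomial time and finds a set larger than $\iota-\gamma s$ with probability at least $0.35$. Accepting when this set is larger than $z-\gamma s$ solves the problem of Theorem 1 with one-sided error. Thus NP = RP. ∎

## 4 Gap-Free Law Design

A gap-free law can rely on a single safe action. Once that action is chosen, its owner drops out of the covering problem. This moves the threshold by exactly one agent.

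**Theorem 5.** *For two or three agents, a deterministic polynomial-time truthful mechanism finds a cheapest gap-free law.*

**Theorem 6.** *Let $n\ge4$ and $\alpha\ge1$ be constants. If gap-free laws in $n$-agent games have a polynomial-time universally truthful mechanism with ratio $\alpha$, then NP = RP.*

The proofs are in Appendix C. The second adapts the extra-agent construction of Shi and Naumov to disjoint action sets.

## 5 Conclusion

Approximation makes law design tractable when costs are public. Unless NP = RP, constant guarantees disappear when a universally truthful polynomial-time mechanism must elicit those costs. With disjoint action sets, this happens from three agents on for useful laws and from four on for gap-free laws. For three agents, therefore, asking for responsibility in place of prevention turns a problem with no constant truthful approximation into one that can be solved exactly.

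We have not determined how fast the best truthful ratio grows with the size of the game. It also remains open whether truthfulness in expectation permits a constant ratio.

---

# Technical Appendix

## A Supplementary to Section 2

### A.1 Proof of Lemma 1

Let the menu consist of the ban sets that agent $a$ can obtain by some report. Two reports giving the same set give the same payment, since otherwise one of them would be a profitable lie. Truthfulness then says that the honest report attains the minimum. ∎

### A.2 Proof of Lemma 2

Let $S$ be the agent's ban set at $w$. Let $w'$ erase $X\subseteq S$, and let $S'$ be her ban set at $w'$. Then
$$w(S')-\pi(S')\le w'(S')-\pi(S')+w(X)\le w'(S)-\pi(S)+w(X)=w(S)-\pi(S).$$
Thus $S'$ is also a minimiser at $w$, which proves the first claim.

As $w(x)$ varies, the minimum over menu sets containing $x$ has slope one, while the minimum over the other menu sets is constant. They coincide at most once. ∎

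## B Supplementary to Section 3

### B.1 Proof of Theorem 3

Compute a cheapest useful law by a minimum cut. Pay each agent the total reported cost of the other agents' lawful actions. Her loss minus her payment is then the total cost of the law, evaluated at her true costs and the others' reports, minus a term she cannot influence. An honest report minimises it. ∎

### B.2 Proof of Lemma 3

Let $\mathcal C$ be the set of clauses. The construction uses large integers $N$ and $\Gamma$, chosen at the end.

We describe the game by *harms*. A harm consists of an action of agent 0 and an action of one or both of agents 1 and 2. Every agent other than 0 also has a *guard* action of cost $\Gamma$. The prohibited profiles are the harms, completed by the guards of the missing agents. We use only two facts about the required kind of law.

- **(F1)** If such a law bans no guard, it meets every harm.
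- **(F2)** Every set of non-guard actions that meets every harm is such a law.

**Items and tokens.** An item of colour $c$ gives agent $c$ one action for each *key* in $[N]^{\{0,1,2\}}$. A *slot* is a clause $C$ together with a map $\phi:B(C)\to[N]$. An action of an item $x\in B(C)$ *matches* the slot if its key has value $\phi(x)$ in the coordinate given by the family of $C$.

Each slot gives agent 0 a set of $\Gamma^6$ actions, called *tokens*. A token $t$ lies in the following harms.

- For a block clause: $\{t,x'\}$ for every matching action $x'$ of an item in the block.
- For a choice clause $(a\vee h)\wedge g$: $\{t,g'\}$ and $\{t,a',h'\}$ for all matching actions $g'$ of $g$ and $h'$ of $h$, and all actions $a'$ of $a$.

**Detectors.** There is one *detector* for each pair consisting of a slot of colour 1 and a slot of colour 2. Let $Z$ be their number, which does not depend on $\Gamma$. A detector has a *cell* for each of the $\Gamma^{12}$ pairs $(t_1,t_2)$ of tokens of its two slots. Each cell has $\Gamma^5$ *sensors*, so a detector has $\Gamma^{17}$ sensors.

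A detector also has $\Gamma^{17}+\Gamma^{15}$ *panels*. A panel consists of:

- $\Gamma^3$ actions of agent 1, called *centres*;
- $\Gamma^3+\Gamma^2-1$ actions of agent 2, called *leaves*;
- an action of agent 0, called a *link*, for every centre–leaf pair.

Each link forms a harm with its centre and its leaf.

Identify the set of all centres of the detector with a cyclic group. For every sensor $e$ and group element $\eta$, agent $c\in\{1,2\}$ has a *follower* action $f_c(e,\eta)$. If $e$ lies in cell $(t_1,t_2)$, we add these harms:

- $\{t_c,f_c(e,\eta)\}$ for all $c$ and $\eta$;
- $\{x,f_1(e,\eta_1),f_2(e,\eta_2)\}$ whenever $x$ is a link in the panel of centre $\eta_1+\eta_2$ that is not incident to that centre.

**The secret.** Make the following choices uniformly and independently.

1. For each item, choose a key. The action with that key is its representative.
2. In each slot, choose an *active* token. The *true* slot of $C$ is the one matched by all representatives of $B(C)$. Its active token is $t_C$.
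3. In each panel, choose $\Gamma^2-1$ *shared* leaves and assign the other leaves bijectively to the centres as *private* leaves. The *fan* of a centre consists of its $\Gamma^2$ links to the shared leaves and to its private leaf. The last of these is its *private link*.
4. In each detector, assign distinct panels to the sensors. For each sensor $e$, choose a *target* centre in its panel and a pair $(\eta_1,\eta_2)$ summing to the target. The followers $f_1(e,\eta_1)$ and $f_2(e,\eta_2)$ are *active*.
5. In each cell, choose a number in $[\Gamma]$, and then choose that many sensors to be *armed*.

Put $u=1/(Z\Gamma^{17})$. The nominal costs are as follows.

| Action | Nominal cost |
|---|---|
| representative | the weight of its item |
| active token of a clause with block $B$ | $1/(\lvert\mathcal C\rvert\, b\,N^{\lvert B\rvert-1})$ |
| active follower | $1/(Z\Gamma^{11})$ |
| centre or leaf | $u$ |
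| link in a fan | $u/\Gamma$ |

There is one exception. In the panel of an unarmed sensor, links outside the target's fan cost zero. All unlisted non-guard actions also cost zero.

To obtain $w^0$, multiply each nominal cost by an independent uniform number from a fine grid in $[1,2]$. Take the grid to have at least $2/\zeta$ times as many points as there are actions. By Lemma 2, with probability at least $1-\zeta/2$, every action of positive nominal cost is settled at $w^v$. This is the isolation argument of Mulmuley, Vazirani, and Vazirani (1987).

**Proof of item 1.** Ban all actions of cost zero and the following actions.

- Ban the active tokens of all slots matched by at least one representative. A clause with block $B$ has at most $bN^{|B|-1}$ such slots, so their total nominal cost is at most 1.
- Ban the active followers that form a harm with an active token. There are $2\Gamma^{11}$ per detector, with total nominal cost 2.
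- In each unarmed sensor's panel, ban the target. The total nominal cost is at most 1.
- In each unassigned panel, ban the shared leaves and the private links. The total nominal cost is at most $Z\Gamma^{15}\cdot2\Gamma^2u=2$.
- In each armed sensor's panel, ban all links. The total nominal cost is at most $Z\Gamma^{13}\cdot\Gamma^5u/\Gamma=1$.

This set meets every harm and costs at most 14 under $w^0$. It still meets every harm if we add the representatives of $Y'$ and remove $t_C$ for each clause $C$ satisfied by $Y'$. Item 1 follows from (F2).

**Proof of item 2.** Write $w=w^v$. This profile, and every profile obtained from it by erasure, has optimum at most $U$. At any such profile the mechanism bans a guard with probability at most $\alpha U/\Gamma$. If it bans no guard at $w$, then (F1) gives the first condition of regularity.

The bound $\alpha U$ on expected cost also gives a *hiding principle*. Suppose that a random action always costs at least $\omega$. Suppose also that, conditional on the profile and the coins, it takes each value with probability at most $1/X$. Then it is banned with probability at most $\alpha U/(X\omega)$.

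Fix fresh clauses $C_1,C_2$ of colours 1 and 2, and put $t_c=t_{C_c}$. Call the pair *bad* if $t_1$, $t_2$, and the representatives of both blocks are all banned at $w$. If neither colour is exact, some pair is bad.

Consider the detector of the two true slots. In each of its cells, pick an armed sensor uniformly. Let $e$ be the one picked in cell $(t_1,t_2)$, and let $f_1,f_2$ be its active followers. Let $F$ be the set of positive-cost links in its panel outside its target's fan. We bound the probabilities of four kinds of events, *without* conditioning on the pair being bad.

**(a)** Erase the representatives of $B(C_c)$. Since $C_c$ is fresh, the resulting profile is independent of the key coordinates that determine its true slot. Thus $t_c$ is uniform among $N^{|B(C_c)|}$ active tokens. It is banned with probability at most $\alpha U|\mathcal C|b/N$.

**(b)** Erase $t_1$ and $t_2$. Given the keys, the resulting profile is independent of the cell $(t_1,t_2)$. Thus each $f_c$ is hidden among $\Gamma^{12}$ active followers. It is banned with probability at most $\alpha UZ/\Gamma$.

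**(c)** Erase $t_1$, $t_2$, and $F$. This is the profile of (b) with the sensor $e$ made unarmed. The number of armed sensors left in its cell is uniform on $\{0,\dots,\Gamma-1\}$. Given that number, their set is uniform and $e$ is uniform outside it.

Replace that number by a uniform element of $[\Gamma]$. This changes any probability by at most $1/\Gamma$. In the modified experiment the profile is distributed as in (b), the cell is hidden, and $e$ is uniform among at least $\Gamma^5/2$ unarmed sensors of the cell.

In the panel of an unarmed sensor, the profile does not reveal which of the $\Gamma^2$ links of the remaining fan is private. We can therefore apply the hiding principle with $X=\Gamma^{19}/2$ and $\omega=u/\Gamma$. In the original experiment, the private link of the target of $e$ is banned with probability at most $(1+2\alpha UZ)/\Gamma$.

**(d)** Erase $f_1$. The remaining share $\eta_2$ is independent of the target. Since $e$ is armed, its panel is indistinguishable from the $\Gamma^{15}$ unassigned panels. Conditional on all other choices, its target is therefore uniform among more than $\Gamma^{18}$ centres. It is banned with probability at most $\alpha UZ/\Gamma$. In the same way, after erasing $f_2$ instead, the target's private leaf is banned with probability at most $\alpha UZ/\Gamma$.

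Now suppose that none of the bans in (a)–(d) occurs, that no guard is banned in any of these profiles or in $w$, and that all actions of positive nominal cost are settled at $w$. We claim that the pair is not bad. Suppose otherwise.

In (a), agent $c$ erases only banned actions. There $t_c$ is lawful, so $f_c$ is banned. By Lemma 2, both $f_1$ and $f_2$ are banned at $w$.

In (b), agent 0 erases only banned actions. There $f_1$ and $f_2$ are lawful, so all of $F$ is banned. By Lemma 2, all of $F$ is banned at $w$.

It follows that each erasure in (c) and (d) also affects only banned actions of a single agent. Apply Lemma 2 to agents 0, 1, and 2 in turn. The private link, the target, and the private leaf are then all lawful at $w$. They form a harm, which contradicts (F1).

Summing over all pairs of clauses, the run fails to be regular with probability at most
$$\frac\zeta2+O\Bigl(\alpha U|\mathcal C|^2\Bigl(\frac{|\mathcal C|b}{N}+\frac Z\Gamma\Bigr)\Bigr).$$
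Choose $N$, and then $\Gamma$, to make this at most $\zeta$. Since $b$ is constant, these numbers and the whole game have polynomial size. ∎

### B.3 Proof of Lemma 4

For an edge $e$ from $u$ to $u'$, the number $\min\{z_u,z_{u'}\}$ is at most $y_e$, and it is zero if $e$ is not closed. Let $I_\theta=\{u:z_u>\theta\}$, and let $e(I_\theta)$ count the edges inside this set. Then
$$\sum_u z_u-\sum_{e\text{ closed}}y_e\le\sum_u z_u-\sum_{uu'\in G}\min\{z_u,z_{u'}\}=\int_0^1\bigl(|I_\theta|-e(I_\theta)\bigr)\,d\theta.$$
Take the best of the at most $s+1$ sets $I_\theta$ and delete one endpoint of each edge inside it. ∎

### B.4 Proof of Lemma 5

We show that each item fails with probability at most $0.1$. For item 1, this follows from Lemma 3, Markov's inequality, and a union bound over $\mathcal F$.

For item 2, let $v$ be a demand of $k^0$. Its total weight is $2\rho E+2\rho JE\le4\rho^{10}E$. All its clauses are satisfied by the clouds $a,g_1,\dots,g_d$ of every star together with all clouds of every bank. These items weigh at most $4E+2E$. By Lemma 3, every multiple $v'$ of $v$ therefore has $\mathrm{OPT}(w^{v'})\le13E$.

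If $S$ is the ban set of agent 0 at $w^{v'}$, then
$$V(2v')\le p(S)+2v'(S)=V(v')+v'(S),$$
and $v'(S)$ has mean at most $13\alpha E$. Start from $v/\rho^{10}$ and double $10\log_2\rho$ times. This gives
$$\mathbb E_\xi\,\bar V(k^0)\le4E+130\alpha E\log_2\rho\le V_0/10.$$
Markov's inequality gives item 2.

For item 3, the nonnegative quantity $|v|-V(v)$ is at most the demand weight left lawful in the run. Irregular runs and repeated items have probability $O(s^{-2})$, so they contribute $o(1)$ to its mean.

In every other run of the first calibration scheme, each lawful clause of weight $4\rho/\ell$ forces the ban of its own heavy item, which costs at least $d/\ell$. The optimum is at most $9\rho k_{\max}$. Hence the mean is at most $36\alpha\rho^2k_{\max}/d+o(1)$.

In the second scheme, each lawful clause of weight $4\beta/\ell$ forces a cost of at least $1/\ell$, and the optimum is at most $9\beta k_{\max}$. Hence the mean is at most $36\alpha\beta^2k_{\max}+o(1)$.

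By Markov's inequality, with probability at least $0.9$ over $\xi$, the two conditional means add up to at most
$$370\,\alpha\Bigl(\frac1\rho+\beta^2\Bigr)k_{\max}=\frac{2960\,\alpha}{\varepsilon}\Bigl(\frac1\rho+\beta^2\Bigr)V_0\le2V_0.\qquad∎$$

### B.5 Proof of Lemma 6

A pool has $O(s^4)$ entries, so it repeats an item with probability $O(s^{-2})$.

Fix a placement. Each cloud occurs in a bounded number of tests, each of bounded weight and with boundedly many draws. Changing one entry therefore changes the demand by $O(1/\ell)$ in total weight, and changes $V$ by at most as much. By Theorem 2, a deviation above 1 has probability $\exp(-\Omega(\ell/s))=\exp(-\Omega(s^2))$. There are $\exp(O(s\log s))$ placements of schemes in $\mathcal F$. This proves the first claim.

For the second, let $S$ be the ban set of agent 0, and let $X$ be the weight that the tests of stubs put outside $S$. Extend the choice tests and the block tests of the stubs to placements of the two calibration schemes. For either calibration demand $v'$,
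$$|v'|-v'(S)-p(S)\le|v'|-V(v').$$
Adding the two inequalities gives $4X-2p(S)\le2V_0+2$. In particular, $X-p(S)\le V_0-1$. The penalty outside stubs equals
$$V(v)-p(S)-(\rho+\beta)\sigma(k)+X,$$
and $V(v)\le\bar V(\Sigma)+1$. ∎

### B.6 Proof of Lemma 7

Let $k^*$ minimise
$$\Psi(k)=\bar V(k)-\lambda_{\mathrm{stub}}\sigma(k)+P(k)$$
over admissible stocks. Then $\Psi(k^*)\le\Psi(k^0)\le V_0$. Since penalties are nonnegative, Lemma 6 gives $\bar V(k^*)-(\rho+\beta)\sigma(k^*)\ge-V_0$. Therefore
$$\varepsilon\,\sigma(k^*)+P(k^*)\le2V_0.$$
Item 1 follows.

For each colour, the bracket in the definition of $P$ is at most $1/32$. Thus the number of stars, and the number of banks at each of at least $J/2$ levels, differs from its initial value by at most a quarter. The prices of these levels lie in an interval of length $256Dd^2$. Since $J/2>256Dd^2/\varepsilon+1$, two of them differ by at most $\varepsilon$. This gives item 2.

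Finally, expand the quadratic $P$ around $k^*$ in the inequality $\Psi(k)\ge\Psi(k^*)$. We obtain
$$\Phi(k)\ge\Phi(k^*)-\frac{64Dd^2}{m}\|k-k^*\|_1^2.$$
Item 3 follows when $M\ge1600Dd^2T^2$. ∎

### B.7 Proof of Lemma 8

Fix a placement of $\Sigma$ and sample the pool. With positive probability the pool is good, the run is regular, and the run does not succeed. Fix such a pool. Let $S$ be the ban set of agent 0, and let $c$ be an exact colour.

We change only modules of colour $c$ and omit this subscript. Write $i=i_c$, $j=j_c$, $r=r_i/K$, and
$$\delta=\lambda_i+\rho-\lambda_{\mathrm{star}},\qquad R=\max\{0,\delta\}.$$

We will place $\Sigma'$ in the same pool. The set $S$ attains the value of the old demand and is still in the menu. Measuring all penalties at $S$, we therefore have
$$\Phi(\Sigma')-\Phi(\Sigma)\le2+(\text{change in total penalty})-(\text{change in total price}).\tag{2}$$
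A retained test keeps its penalty. For a new test whose clauses are fresh, exactness bounds the penalty by the test's weight times the probability that its block is not contained in $Y$.

**Selecting stock.** Since $\Sigma$ is near, item 1 of Lemma 7 gives
$$\bar V(\Sigma)-\lambda_{\mathrm{stub}}\sigma(k)\le V_0+5\Lambda Ts+8\Lambda s+10\varepsilon s\le2V_0$$
for large $M$, where $k$ is the stock of $\Sigma$. By Lemma 6, the total penalty outside stubs is at most $3V_0=3DE$.

For large $M$, the stock contains at least $Jdm/2$ stars and at least $m/2$ banks of level $i$. Each of these two groups has total test weight at least $\rho E/2$. So at least half the modules in each group have at most a fraction $12D/\rho\le\varepsilon$ of their weight banned. Call these modules *usable*. There are at least $2s$ in each group.

A usable star has a choice test with banned fraction at most $\varepsilon$. Relabel its clouds so that this test has index 1. Regularity gives $y(g_1)\ge1-\varepsilon$.

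For a usable bank, regularity gives $q^{r_i}\ge1/2$. Hence $q^r\ge2^{-1/K}\ge1-1/K$, and each of its clouds has $y\ge1-1/K$.

We can turn a usable bank into a star by deleting its test, taking three spare clouds $a,h_1,g_1$, and adding the $d$ choice tests. The first has penalty at most $\rho$. The others are fresh, because a bank carries only a family-1 test. Their total penalty is at most $2d\rho/K\le\varepsilon$. The operation thus adds a penalty of at most $\rho+\varepsilon$.

**The case $\delta<-3\varepsilon$.** Turn $s$ usable banks into stars. By (2), the net value changes by at most $2+s(\delta+\varepsilon)\le-\varepsilon s$. This is the first case of the lemma. From now on assume $\delta\ge-3\varepsilon$, so that
$$\delta\le R\le\delta+3\varepsilon.$$

**Assembling a graph module.** Let $I$ be a maximum independent set of $G$. By the *expense* of an operation we mean the added penalty plus the prices of the stock modules removed.

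For an edge entering $I$, turn a usable bank into a star and add the edge test. This test is fresh and has penalty at most $R/K\le\varepsilon$. The expense is at most
$$\lambda_i+\rho+2\varepsilon\le\lambda_{\mathrm{star}}+R+2\varepsilon.$$
For any other edge, take a usable star and add the edge test. The expense is at most $\lambda_{\mathrm{star}}+R$.

The vertex tests are fresh, since stock modules carry no family-2 tests. A vertex outside $I$ has penalty at most $\beta$. For a vertex in $I$, every incoming edge was built from a usable bank. Since $I$ is independent, every outgoing edge was built from a usable star. The penalty of such a vertex is therefore at most $3\varepsilon\beta\le\varepsilon$.

The total expense exceeds the price (1) by at most $4\varepsilon s$. If $\Sigma$ has no graph module of colour $c$, we stop here, and (2) gives the second case of the lemma.

**Dismantling a graph module.** Otherwise, we also dismantle the old graph module of colour $c$. Its clouds are disjoint from the stock used above. By the *revenue* of an operation we mean the prices of the stock modules created, plus the deleted penalty, minus the added penalty. All new tests below have family 1. They are fresh, because a graph module uses only families 0 and 2.

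If an edge is not closed, keep its star as a stock module and delete its edge test. By regularity, that test has lawful fraction at most $q^r<1/K$. The revenue is at least $\lambda_{\mathrm{star}}+R-\varepsilon$.

If an edge $e$ is closed, delete its edge test and its choice tests $2,\dots,d$. Make its outer clouds a bank of level $j$. Since $r_j\le r/K$,
$$q^{r_j}\ge K^{-1/K}\ge1-\frac{\ln K}{K},$$
so the new bank test has penalty at most $\varepsilon$. Make the remaining three clouds a stub by keeping the first choice test and adding the test on $g_1$. The latter has penalty at most $\beta(1-y_e)$. The revenue is at least
$$\lambda_j-\varepsilon+(\rho+\beta-\varepsilon)-\beta(1-y_e)\;\ge\;\lambda_i+\rho+\beta y_e-3\varepsilon\;\ge\;\lambda_{\mathrm{star}}+R+\beta y_e-6\varepsilon.$$

Finally, delete the vertex tests. By regularity, the test of $u$ has lawful fraction at most $z_u+1/K$. Deleting it gives revenue at least $\beta(1-z_u)-\varepsilon$.

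The total revenue is therefore at least
$$\tfrac{3s}2(\lambda_{\mathrm{star}}+R)+\beta s-\beta\Bigl(\sum_u z_u-\sum_{e\text{ closed}}y_e\Bigr)-10\varepsilon s.$$
The run did not succeed, so Lemma 4 bounds the difference of sums by $\iota-\gamma s$. The revenue thus exceeds the price (1) by at least $\beta\gamma s-10\varepsilon s=6\varepsilon s$.

Assembling the new graph module and dismantling the old one leaves the same types of graph modules. By (2), it changes the net value by at most $2+4\varepsilon s-6\varepsilon s\le-\varepsilon s$. This is the first case of the lemma.

In every case, at most $5s$ stock modules are added or removed. For large $M$, Lemma 7 shows that the stock remains admissible. ∎

## C Supplementary to Section 4

### C.1 Proof of Theorem 5

Under a useful law, every lawful action is safe. The law that bans everything stays useful when one action is made lawful, because every profile has at least two distinct actions. Hence some cheapest gap-free law has a safe action.

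For each action $x$, compute the cheapest set of other agents' actions that meets all prohibited profiles containing $x$. With three agents this is a bipartite vertex cover problem, and with two it is trivial. Return the cheapest of these sets and use the payments of Appendix B.1. ∎

### C.2 Proof of Theorem 6

Take the game of Appendix B.2 with $n-1$ agents. Give each of them an additional action *idle*. Add an agent with two actions, *go* and *stop*. All new actions are guards of cost $\Gamma$. Prohibit the old prohibited profiles extended by *go*, and all profiles containing *stop*. Since $n$ is constant, the game has polynomial size.

Suppose that a gap-free law bans no guard. Any lawful action of an old agent extends, by *stop* and the other old agents' *idle* actions, to a lawful prohibited profile. So the law is not useful, no action of an old agent is safe, and *stop* is not safe. Therefore *go* is safe, which means that the law meets every harm. This is (F1).

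Conversely, a set of non-guard actions that meets every harm makes *go* safe, so it is gap-free. This is (F2).

The proof of Theorem 4 uses the required kind of law only through (F1) and (F2). It therefore applies to this game and gives NP = RP. ∎
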